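# Exact rates of quotient estimators for the transition kernel of a piecewise-deterministic Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs estimates the transition density of a piecewise-deterministic Markov process on $\mathbb R^d$ by a quotient of two running sums. We determine how far this method can be improved, for pointwise estimation of an $s$-Hölder density, $s\ge1$, under Doeblin's condition. When the pre-jump density is Lipschitz and positive, as in his setting, some quotient of two sums attains the minimax rate if and only if $s\le3$. For $s>3$, the best rate of any such quotient is $n^{-2s/(4s+d(s+1))}$. We also prove lower bounds for quotients of statistics of any fixed degree $D$, for Lipschitz and for merely bounded pre-jump densities. These bounds hold in every dimension, and we attain them when $D=1$ or $d\le3$.

## 1. Introduction

This paper aims to find the best accuracy with which a quotient can estimate the transition density of a piecewise-deterministic Markov process (PDMP), from the first $n$ jumps of one path.

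A PDMP [6] follows a deterministic flow and jumps, either at random or on reaching the boundary of its state space. The transition density $q(x,y)$ describes where a jump from $x$ lands. Azaïs [1] writes $q$ as the ratio of two invariant densities and estimates each by a running sum, with its own bandwidth. The resulting estimator is recursive. For Lipschitz characteristics he proves consistency and a central limit theorem, in which the constraints on the bandwidths keep the rate exponent below $1/(8d+4)$. Quotients have remained the main tool in later work on PDMPs, which concerns the jump rate [2, 3, 9].

Quotients are also classical for Markov chains, regression and conditional densities. Clémençon [5] studied a wavelet quotient and proved minimax lower bounds. Risk bounds for quotients typically involve the smoothness of the denominator. Least squares and local polynomial methods avoid this: see Stone [15], Lacour [10], Bertin, Lacour and Rivoirard [4] and, for density ratios, Holzmann and Meister [8]. Fan [7] showed that the Nadaraya–Watson estimator can have minimax efficiency zero. These works analyse particular quotients. They leave open whether other weights, kernels or combinations of bandwidths would remove the defect.

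We allow the numerator and the denominator to be arbitrary sums of functions of at most $D$ jumps. The estimator of [1] has $D=1$. The difficulty specific to a transition density is that the numerator must resolve many scales in $y$. Each of them calls for its own bandwidth in $x$, yet all of them share one denominator. Our exponents give the cost of this constraint, and they appear to be new even for $D=1$. They also show that separate bandwidths, as in [1], are useful. With a common bandwidth, the usual bias bound gives optimality up to $s=2$, whereas the true threshold is $s=3$.

Grading estimators by degree is borrowed from the low-degree method of Schramm and Wein [14], which treats polynomials. Our estimators are ratios and need not have moments, so the proof is different. The upper bounds use two familiar ideas: coupling resolutions across variables as in sparse grids, and making biases multiply in higher-order statistics [13].

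Section 2 states the results. Section 3 introduces the critical bandwidths and illustrates the rates. The upper bounds are proved in Appendix A, and the lower bounds in Appendices B and C.

## 2. Problem formulation

### 2.1. The process and the estimators

A PDMP on an open set $E\subset\mathbb R^d$ is specified by a flow $\Phi$, a jump rate $\lambda$ and a kernel $Q(x,dy)=q(x,y)\,dy$. Started at $z$, it follows $\Phi_z(t)$ until a clock with hazard $\lambda(\Phi_z(t))$ rings or $\partial E$ is reached. It then jumps according to $Q$ and starts afresh. Let $Z_i^-$ and $Z_i$ be the locations just before and after the $i$th jump, and put $\xi_i=(Z_i^-,Z_i)$. The sequence $(Z_i^-)$ is a Markov chain [1], whose kernel we denote by $\mathcal R$.

Fix $x_0\neq y_0$, $s\ge1$ and $M>1$. The norm $\|\cdot\|_{C^s}$ is the sum of the sup norms of the derivatives of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder seminorms of those of order $\lceil s\rceil-1$.

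**Assumptions 2.1.**

1. For some $k\le M$ and some probability $\mu$, we have $\mathcal R^k(x,\cdot)\ge\mu/M$ for all $x\in\overline E$. We write $\pi$ for the invariant law.
2. Each $\mathcal R(x,\cdot)$ has on $E$ a density $r(x,\cdot)\le M$.
3. The ball $O=B(x_0,1/M)$ lies in $E$, and the invariant density $p=\int\pi(dx)\,r(x,\cdot)$ is at least $1/M$ on $O$.
4. $\|q\|_{C^s}\le M$.
5. Each $r(x,\cdot)$ is $M$-Lipschitz on $O$.

Let $\mathcal P_0$ be the class of PDMPs, with arbitrary initial law, that satisfy 1–4. Let $\mathcal P_1$ be the subclass that also satisfies 5. Conditions 2 and 5 are derived in [1, Appendix A] from regularity of the characteristics, so $\mathcal P_1$ with $s=1$ is the setting of that paper. The class $\mathcal P_0$ allows discontinuous jump rates.

**Definition 2.2.** A statistic has *degree at most $D$* if it has the form
$$\sum_{I\subset\{1,\dots,n\},\ |I|\le D}F_I\big((\xi_i)_{i\in I}\big),$$
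where the $F_I$ are arbitrary real measurable functions, which may depend on $n$. A *quotient of degree $D$* is a ratio $A/B$ of two such statistics, set to $0$ when $B=0$.

Any ratio of polynomials of degree at most $D$, in any number of running sums, is of this form. For $\gamma\in\{0,1\}$, put
$$\mathcal M_n^\gamma(D)=\inf_{\widehat q}\ \sup_{\mathcal P_\gamma}\ \mathbf E\big[\,|\widehat q-q(x_0,y_0)|\wedge1\,\big],$$
where $\widehat q$ ranges over quotients of degree $D$. The loss is truncated so that a lower bound cannot come from rare small denominators. We write $\mathcal M_n^\gamma(\infty)$ when all estimators based on the path up to the $n$th jump are allowed.

Throughout, $M\ge M_0(d,s,|x_0-y_0|)$, $D\ge1$ is fixed and $n$ is large. Positive constants $c,C$ depend only on $d,s,D,M$ and $|x_0-y_0|$.

### 2.2. Main results

The unrestricted rate is the classical one. We record it as a benchmark.

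**Proposition 2.3.** *For all $d\geq1$ and $\gamma\in\{0,1\}$, we have $\mathcal M_n^\gamma(\infty)\asymp n^{-s/(2s+2d)}$.*

Define the thresholds
$$s_0(D)=D,\qquad s_1(D)=\frac{5D-2+\sqrt{9D^2-4D+4}}2 .$$
Put $\kappa=s/2$ if $s\le s_\gamma(D)$. If $s>s_\gamma(D)$, put
$$\kappa=\frac{D(2s+1-D)}{2(s+1)}\quad(\gamma=0),\qquad\qquad\kappa=\frac{2D(s-D+1)}{s-D+2}\quad(\gamma=1).$$
Above the threshold, $\kappa<s/2$.

**Theorem 2.4.** *For all $d,D,s\ge1$ and $\gamma\in\{0,1\}$,*
$$\mathcal M_n^\gamma(D)\ge c\,n^{-\kappa/(2\kappa+d)}.$$
*The bound holds already for a known cube $E$ and a known translation flow.*

*Proof.* See Appendix C. ∎

**Theorem 2.5.** *If $D=1$ or $d\le3$, then for all $s\ge1$ and $\gamma\in\{0,1\}$,*
$$\mathcal M_n^\gamma(D)\le C\,n^{-\kappa/(2\kappa+d)}.$$
*For $D=1$, the bound is attained by a recursive estimator $\sum_{j\le n}a_j(\xi_j)\big/\sum_{j\le n}b_j(\xi_j)$, in which $a_j$ and $b_j$ do not depend on $n$.*

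*Proof.* See Appendix A. ∎

**Corollary 2.6.** *In every dimension, a quotient of two sums can attain the minimax rate on $\mathcal P_1$ if and only if $s\le3$, and on $\mathcal P_0$ if and only if $s=1$. For $d\le3$, a quotient of degree $D$ can attain it on $\mathcal P_\gamma$ if and only if $s\le s_\gamma(D)$.*

Our estimators use the value of $s$. We do not know whether Theorem 2.4 is sharp when $d\ge4$ and $D\ge2$.

## 3. Critical bandwidths and illustration

Set
$$\varepsilon=n^{-\kappa/(2\kappa+d)},\qquad v=\varepsilon^{1/s},\qquad V=\varepsilon^{1/\kappa}.$$
Then $n\varepsilon^2V^d=1$ and $V\le v^2$. A kernel average has stochastic error of order $\varepsilon$ when the product of its bandwidths in $x$ and $y$ is $V$.

*Case $\gamma=1$, $s>2D$.* The number $s_1(D)$ is the larger root of $s(s-D+2)=4D(s-D+1)$, and $2D$ lies between the two roots. Hence
$$h=\varepsilon^{1/(2D)},\quad w=h^{1/(s-D+1)}\qquad\text{satisfy}\qquad h\le v\le w,\quad V=\min(hw,v^2),\tag{1}$$
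with $V=hw$ when $s>s_1(D)$.

*Case $\gamma=0$, $s>D$.* For $0\le j\le D$, let
$$m_j=s-D+j,\qquad z_j=\frac12\Big(1-\frac{m_0(m_0+1)}{m_j(m_j+1)}\Big),\qquad w_j=V^{z_j},\qquad h_j=V/w_j.$$
The $z_j$ increase in $[0,1/2)$, and $sz_D=\kappa$. Moreover $(m_j+1)z_j=(m_j-1)z_{j-1}+1$, which means $w_j^{m_j}=w_{j-1}^{m_{j-1}}h_j$. Therefore
$$h_1\le\dots\le h_D\le v=w_D\le\dots\le w_0=1,\qquad w_j^{\,s-D+j}\,h_{j+1}\cdots h_D=\varepsilon\quad(0\le j\le D).\tag{2}$$

Here is an informal reading of (1) for $D=1$. A Lipschitz $p$ and the slope of $q$ produce a bias $h^2$, which fixes the bandwidth of the denominator. The detail of $q$ at scale $w$ in $y$ has size $w^s$. Estimating that detail with a larger bandwidth in $x$ creates a mismatch of at least $w^sh$ with the denominator. All details with $w^s\gg h$ must therefore use the bandwidth $h$, and this determines the variance.

For $d=1$ and $s=8$, the exact rate exponents are as follows. The minimax exponent is $4/9$.

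| | $D=1$ | $D=2$ | $D=3$ | $D=7$ | $D=8$ |
|---|---|---|---|---|---|
| $\mathcal P_1$ | $16/41$ | $7/16$ | $4/9$ | $4/9$ | $4/9$ |
| $\mathcal P_0$ | $8/25$ | $5/13$ | $7/17$ | $35/79$ | $4/9$ |

For $d\le3$, the least degree that attains the minimax rate is $\lceil s\rceil$ on $\mathcal P_0$ and $s/4+O(1)$ on $\mathcal P_1$.

## Appendix A. Construction of optimal quotients

We translate the two coordinates of $\xi_i$ separately, so that the target is $q(0,0)$. Let $\eta(dx,dy)=\pi(dx)\,q(x,y)\,dy$. All test functions vanish when one of their pre-jump arguments lies outside $O$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\eta)$ or of its tensor powers.

### A.1. Variance bounds

Let $n'=\lfloor n/D\rfloor$. For $1\le a\le D$, let $\widehat\eta_a$ be the empirical measure of the $\xi_i$ with $(a-1)n'+2\le i\le an'$. Put $\widehat\eta=\widehat\eta_1\otimes\dots\otimes\widehat\eta_D$. For a function $F$ of $D$ pairs and $T\subset[D]=\{1,\dots,D\}$, let $F_T$ be the result of integrating the variables outside $T$ against $\eta$.

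**Lemma A.1.** *Uniformly over $\mathcal P_0$,*
$$\mathbf E\Big(\sum_{i=2}^n\big(F_i(\xi_i)-\eta F_i\big)\Big)^2\le C\sum_{i=2}^n\|F_i\|^2,\tag{3}$$
$$\mathbf E\big(\widehat\eta F-\eta^{\otimes D}F\big)^2\le C\sum_{T\ne\emptyset}n^{-|T|}\|F_T\|^2.\tag{4}$$

*Proof.* Doeblin's condition gives $\|\mathcal R^j(x,\cdot)-\pi\|_{TV}\le Ce^{-cj}$ [11, Chapter 16]. Let $j\ge i+2$ with $i\ge0$, and condition on the path up to jump $i$. By conditions 2 and 3, the law of $\xi_j$ on $O\times\mathbb R^d$ has a density with respect to $\eta$ that is within $Ce^{-c(j-i)}$ of $1$. The $(i,j)$ term in the expansion of (3) is thus at most $Ce^{-c|j-i|}\|F_i\|\|F_j\|$, using Cauchy–Schwarz when $|i-j|\le1$. Summation gives (3).

For (4), use induction on $D$. Put $G(z)=(\widehat\eta_1\otimes\dots\otimes\widehat\eta_{D-1})F(\cdot,z)$. The error is $(\widehat\eta_D-\eta)G+(\eta G-\eta^{\otimes D}F)$. By the Markov property and (3), the first term has second moment at most $Cn^{-1}\int\mathbf E\,G(z)^2\,\eta(dz)$. Now apply the induction hypothesis to $F(\cdot,z)$ and to $F_{[D-1]}$. ∎

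Fix a bounded, compactly supported kernel $K$ on $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_w=w^{-d}K(\cdot/w)$.

*Proof of the upper bound in Proposition 2.3.* We use local polynomials [15]. Put $b=n^{-1/(2s+2d)}$ and $U(x)=((x/b)^\alpha)_{|\alpha|<s}$. Let $\widehat S$ and $\widehat T$ be the averages over $\xi_2,\dots,\xi_n$ of $b^{-d}\mathbf 1_{|x|\le b}UU^\top$ and $b^{-d}\mathbf 1_{|x|\le b}UK_b(y)$. Let $S$ and $T$ be the corresponding $\eta$-integrals.

By (3), both mean square errors are at most $Cb^{2s}$. Condition 3 gives $S\ge c\,\mathrm{Id}$. Taylor's formula gives $T=S\vartheta+O(b^s)$, where $\vartheta$ is bounded and $\vartheta_0=q(0,0)$. Outside an event of probability $Cb^{2s}$, we have $\widehat S\ge(c/2)\mathrm{Id}$. Hence $(\widehat S^{-1}\widehat T)_0$ has risk at most $Cb^s$. ∎

### A.2. Interpolation along rays

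From now on in this appendix, $D=1$ or $d\le3$. Let $\delta=\sqrt\varepsilon$ if $\gamma=1$ and $s>2D$, and let $\delta=\varepsilon$ otherwise. Choose $N\asymp\delta^{1-d}$ disjoint caps $\Omega$ of radius $\delta$ on the unit sphere, each of surface measure $|\Omega|\asymp1/N$. For $d=1$, take the single cap $\{1\}$. If $d\le3$, then
$$N\le C\varepsilon^{-2}=CnV^d.\tag{5}$$

Lift a function $F$ of $(t_a,y_a)_{a\le D}$, with $t_a>0$, to
$$F^\sharp=\frac1N\sum_\Omega F\big((|x_a|,y_a)_a\big)\prod_{a=1}^D\frac{\mathbf 1_\Omega(x_a/|x_a|)}{|\Omega|\,|x_a|^{d-1}}.$$
Write $\mathsf m(F)=\eta^{\otimes D}F^\sharp$, and define the seminorm $\mathsf s$ by $\mathsf s(F)^2=\sum_{T\ne\emptyset}n^{-|T|}\|F^\sharp_T\|^2$.

Let $k_a$ be a bounded function supported in $[2a,2a+1]$, with integral one. If $\gamma=0$, take the indicator of this interval. If $\gamma=1$, require the moments of orders $1,\dots,\lceil s\rceil$ to vanish. Put $k_{a,H}=H^{-1}k_a(\cdot/H)$. For $S\subset[D]$, define the Lagrange extrapolation to $t=0$ by
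$$\mathcal I_SG=\sum_{a\in S}G(y_a)\prod_{b\in S\setminus\{a\}}\frac{t_b}{t_b-t_a},\qquad\mathcal I_\emptyset G=0.$$

In the next lemma, $0<\omega\le\bar\omega\le1$. Either $G=K_\omega-K_{\bar\omega}$, or $G=K_\omega$ and $\bar\omega=1$. We put $g_0=\int G(y)q(0,y)\,dy$.

**Lemma A.2.** (i) *Let $V\le H_1\le\dots\le H_D\le\min(\bar\omega,2v)$, $\beta=\prod_ak_{a,H_a}(t_a)$ and $S\neq\emptyset$. Then $\mathsf s(\beta)\le C\varepsilon$, and*
$$|\mathsf m(\beta\,\mathcal I_SG)-g_0\mathsf m(\beta)|\le C\Big(\bar\omega^{\,s-|S|}\prod_{a\in S}H_a^{1+\gamma}+H_D^s+\varepsilon H_D\Big),$$
$$\mathsf s(\beta\,\mathcal I_SG)^2\le\frac C{nH_1^d}+\frac C{n(\omega H_{\min S})^d}.$$

(ii) *Let $\gamma=1$, $H\ge V$, $2H\le\min(\bar\omega,2v)$ and $S=[D]\setminus\{a\}$. Put*
$$\beta_{H,a}=\prod_{b<a}k_{b,H}(t_b)\cdot(k_{a,H}-k_{a,2H})(t_a)\cdot\prod_{b>a}k_{b,2H}(t_b).$$
*Then*
$$|\mathsf m(\beta_{H,a}\mathcal I_SG)-g_0\mathsf m(\beta_{H,a})|\le C\big(\bar\omega^{\,s-D+1}H^{2D-1}+H^s+\varepsilon H\big),$$
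$$\mathsf s(\beta_{H,a}\mathcal I_SG)^2\le\frac C{nH^d}+\frac C{n(\omega H)^d}\Big(H^2+\frac N{nH^d}\Big).$$

*Proof.* On the supports considered, $t_{b'}/t_b\ge1+1/(2D)$ for $b<b'$ in $S$. The Lagrange weights are therefore bounded.

*Means.* Let $\bar e$ and $p_\Omega(t)$ be the averages of $e$ and $p(te)$ over $e\in\Omega$. The average of $p(te)q(te,y)$ is
$$p_\Omega(t)\,q(t\bar e,y)+O(t\varepsilon).$$
If $\delta=\varepsilon$, this holds because $q$ is Lipschitz. If $\delta=\sqrt\varepsilon$, expand $q$ to second order at $t\bar e$, and use that $p$ is Lipschitz and that $e-\bar e$ has average zero.

Up to $O(\varepsilon H_D)$, we may therefore work in each cap with the one-dimensional density $p_\Omega$, and replace $G(y_a)$ by $g(t_a)$, where
$$g(t)=\int G(y)q(t\bar e,y)\,dy=\sum_{j<s}g_jt^j+O(t^s),\qquad|g_j|\le C\bar\omega^{\,s-j}.$$
For $G=K_\omega-K_{\bar\omega}$, the last bound holds because $G$ annihilates polynomials of degree at most $\lceil s\rceil$, while the $x$-derivatives of $q$ of order $j$ are $C^{s-j}$.

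Extrapolation reproduces $t^j$ when $j<|S|$. For $j\ge|S|$, its error is, up to sign, $\prod_{a\in S}t_a$ times the sum of all monomials of degree $j-|S|$ in $(t_a)_{a\in S}$. Moreover,
$$\Big|\int t^ik_{a,H}\,p_\Omega\,dt\Big|\le CH^{i+\gamma}\qquad(1\le i<s).$$
Since $H_D\le\bar\omega$, this proves the first bound of (i). In (ii), the variable $t_a$ separates and contributes the factor
$$\int(k_{a,H}-k_{a,2H})\,p_\Omega\,dt=O(H).\tag{6}$$
This gives the first bound of (ii). When $S=\emptyset$, the extrapolation error is simply $g_0$.

*Variances.* Bound $|\mathcal I_SG|$ by $C\sum_{a\in S}|G(y_a)|$. In one cap, the lifted factor of index $a$ has $L^1(\eta)$ norm at most $C$, and squared $L^2(\eta)$ norm at most $CNH_a^{-d}$. Multiplying it by $G(y_a)$ preserves the first bound and multiplies the second by $C\omega^{-d}$. Distinct caps give disjoint supports. Hence the term of index $T$ in $\mathsf s^2$ is at most
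$$\frac CN\prod_{a\in T}\frac N{nH_a^d},$$
with an extra factor $\omega^{-d}$ if $T\cap S\ne\emptyset$. If $D=1$, then $N$ cancels. Otherwise each factor in the product is bounded, by (5). This proves (i).

For (ii), the terms with $a\notin T$ gain a factor $H^2$ by (6). The remaining terms have $T=\{a\}$ or $|T|\ge2$. ∎

### A.3. Proof of Theorem 2.5

We construct $F$, and a product $\beta$ as in Lemma A.2(i), such that
$$|\mathsf m(F)-q(0,0)\mathsf m(\beta)|+\mathsf s(F)\le C\varepsilon.\tag{7}$$
This suffices. Indeed, $A=\widehat\eta F^\sharp$ and $B=\widehat\eta\beta^\sharp$ have degree at most $D$, and (4) gives $\mathbf E(A-q(0,0)B)^2\le C\varepsilon^2$. We have $\mathsf m(\beta)\ge c$, by positivity if $\gamma=0$ and by the Lipschitz property of $p$ if $\gamma=1$. Thus $\mathbf P(B<c/2)\le C\varepsilon^2$, and $A/B$ has risk at most $C\varepsilon$.

In each case below, the functions $G$ add up to $K_\omega$ with $v\le\omega<2v$. The corresponding numbers $g_0$ then add up to $q(0,0)+O(\varepsilon)$.

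*Case 1: $s\le(1+\gamma)D$.* Here $V=v^2$. Take all $H_a=v$ and $F=\beta\,\mathcal I_{[D]}K_v$. Lemma A.2(i) gives (7).

*Case 2: $\gamma=0$, $s>D$.* Take $H_a=h_a$, $G_1=K_{w_1}$ and $G_j=K_{w_j}-K_{w_{j-1}}$ for $j\ge2$. Put
$$F=\beta\sum_{j=1}^D\mathcal I_{\{j,\dots,D\}}G_j.$$
By (2) and Lemma A.2(i), each term has bias $O(\varepsilon)$. Its seminorm is $O(\varepsilon)$ because $h_jw_j=V$.

*Case 3: $\gamma=1$, $s>2D$.* Take $h$ and $w$ from (1). Put $\omega_l=2^{-l}w$ for $0\le l\le L$, where $v\le\omega_L<2v$. Let $G_0=K_w$ and $G_l=K_{\omega_l}-K_{\omega_{l-1}}$ for $l\ge1$. For a small constant $\tau\in(0,1/2]$, set
$$\widetilde H_l=\frac V{\omega_l}\,2^{\tau\min(l,L-l)}\le\sqrt V\,2^{-(L-l)/2}.$$
Let $H^{(l)}$ be the least element of $\mathcal H=\{h,2h,4h,\dots\}$ that is at least $\widetilde H_l$. Then $H^{(0)}=h$. For every $l$, either $H^{(l)}=h$ or $H^{(l)}\le2\widetilde H_l\le2v$.

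Write $\beta_H=\prod_ak_{a,H}(t_a)$, so that $\beta_H-\beta_{2H}=\sum_a\beta_{H,a}$. Take $\beta=\beta_h$ and
$$F=\sum_{l=0}^L\Big(\beta_{H^{(l)}}\,\mathcal I_{[D]}G_l+\sum_{H\in\mathcal H,\ H<H^{(l)}}\ \sum_{a=1}^D\beta_{H,a}\,\mathcal I_{[D]\setminus\{a\}}G_l\Big).$$
For each $l$, the weights in the bracket add up to $\beta$. We apply Lemma A.2 term by term.

*Bias.* The terms $H^s+\varepsilon H$ add up to $O(\varepsilon)$, by the geometric bound on $\widetilde H_l$ and because $L=O(\log n)$ and $h^s=\varepsilon^{s/(2D)}$. Among the other terms, the level $l=0$ contributes $O(\varepsilon)$. A level $l\ge1$ with $H^{(l)}=h$ contributes $O(\omega_l^{s-D}\varepsilon)$, which is summable. Any other level contributes at most
$$C\omega_l^{s-D+1}\widetilde H_l^{\,2D-1}\le C\omega_l^{s-3D+2}\,V^{2D-1}\,2^{(2D-1)\tau l}.\tag{8}$$
If $s>3D-2$, use $V\le hw$ to bound (8) by $C\varepsilon\,2^{-l(s-3D+2-(2D-1)\tau)}$. This is summable for small $\tau$. If $s\le3D-2$, use $\omega_l\ge v$, $V\le v^2$ and $2^l\le1/v$ to bound (8) by $C\varepsilon\sqrt v$. In both cases the total is $O(\varepsilon)$.

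*Seminorm.* Since $\omega_lH^{(l)}\ge V2^{\tau\min(l,L-l)}$, the seminorms of the leading terms add up to $O(\varepsilon)$. The correction terms vanish if $D=1$. Otherwise $d\le3$, $s>4$ and $N\le C/\varepsilon$. Each correction term then has squared seminorm at most
$$C\varepsilon^2\Big[(V/h)^d+H^{2-d}(V/v)^d+N\varepsilon^2v^{-d}\Big].$$
We have $V/h\le w$, $V/v\le\sqrt V\le\sqrt h$ and $h\le H\le1$. The bracket is therefore at most $C(w+\sqrt h+\varepsilon^{1/4})$. There are $O(\log^2n)$ correction terms, so (7) follows.

*Recursive form.* Let $D=1$. Let $a_j$ and $b_j$ be the functions $F^\sharp$ and $\beta^\sharp$ built for sample size $j$, and take them to be zero for $j$ below a constant. Put $\varepsilon_j=j^{-\kappa/(2\kappa+d)}$. For the remaining $j$, we have shown that
$$|\eta(a_j-q(0,0)b_j)|\le C\varepsilon_j,\qquad\|a_j\|+\|b_j\|\le C\sqrt j\,\varepsilon_j,\qquad\eta b_j\ge c.$$
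Now $\sum_{j\le n}\varepsilon_j\le Cn\varepsilon_n$ and $\sum_{j\le n}j\varepsilon_j^2\le Cn^2\varepsilon_n^2$. By (3), the argument following (7) applies to $A=n^{-1}\sum a_j(\xi_j)$ and $B=n^{-1}\sum b_j(\xi_j)$. ∎

## Appendix B. A lower bound criterion

### B.1. A family of processes

Let $\mathbf e$ be the first basis vector, and write $x=(x^1,x')$. After a similarity, we may assume that $x_0=0$ and $y_0=-10\mathbf e$. Take $E=(-20,20)^d$ and $\Phi_x(t)=x+t\mathbf e$. Let $g$ be a smooth probability density supported in $[-2,2]$ and positive on $(-2,2)$. Put $g_d=g^{\otimes d}$.

Define the submultiplicative norms $\|u\|_{(0)}=\sup|u|$ and $\|u\|_{(1)}=\sup|u|+\mathrm{Lip}(u)$. A pair $\theta=(u,\phi)$ is *admissible* if

- $u$ is a Borel function on $\mathbb R^d$ with $\|u-1\|_{(\gamma)}\le1/2$;
- $\phi$ is supported in the unit ball of $\mathbb R^{2d}$ and $\|\phi\|_{C^s}\le1/2$.

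For such a pair, set
$$f_u(x)=\tfrac14g(x^1)u(x)+\tfrac14g(x^1-5)\big(2-u(x-5\mathbf e)\big),\qquad\lambda(x)=\frac{f_u(x)}{1-\int_{-\infty}^{x^1}f_u(t,x')\,dt},$$
$$q(x,y_0+y)=\tfrac12g_d(y)\big(1+\phi(x,y)\big)+\tfrac12g_d(y-5\mathbf e)\big(1-\phi(x,y-5\mathbf e)\big).$$

Every jump lands upstream of the support of $\lambda$, and its transversal coordinate has density $g_{d-1}$. Along each flow line, $f_u$ has mass $1/2$. The remaining mass corresponds to a forced jump. Hence $\mathcal R(z,\cdot)$ does not depend on $z$, and $r(z,x)=p(x)=g_{d-1}(x')f_u(x)$.

These processes belong to $\mathcal P_\gamma$ once $M\ge M_0$. For $\gamma=1$, they also satisfy the regularity hypotheses of [1]. The target is $c_0(1+\phi(0,0))$, where $c_0=g_d(0)/2$.

The jumps can be generated as follows. Draw independent variables $Y_0,\dots,Y_n$ with density $g_d$ and $X_1^1,\dots,X_n^1$ with density $g$. Let $\mathcal A$ be the $\sigma$-field they generate. Put $Z_0=y_0+Y_0$ and $X_i=(X_i^1,Y_{i-1}')$, and write $u_i=u(X_i)$ and $\phi_i=\phi(X_i,Y_i)$. Given $\mathcal A$, the $\xi_i$ are independent, and each takes six values with the following probabilities.

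| | $Z_i^-=X_i$ | $Z_i^-=X_i+5\mathbf e$ | $Z_i^-=(20,X_i')$ |
|---|---|---|---|
| $Z_i=y_0+Y_i$ | $u_i(1+\phi_i)/8$ | $(2-u_i)/8$ | $1/4$ |
| $Z_i=y_0+Y_i+5\mathbf e$ | $u_i(1-\phi_i)/8$ | $(2-u_i)/8$ | $1/4$ |

All entries are at least $1/32$. The law on $\mathcal A$ does not depend on $\theta$, and each $(X_i,Y_i)$ has a bounded density.

Fix a smooth function $\zeta$ supported in the unit ball of $\mathbb R^{2d}$, with $\zeta(0,0)=1$. Put $\zeta_w(x,y)=\zeta(x/w,y/w)$. By scaling,
$$\|w^{s-|\alpha|}x^\alpha\zeta_w\|_{C^s}\le C\qquad(w\le1,\ |\alpha|\le D).\tag{9}$$

*Proof of the lower bound in Proposition 2.3.* Compare $(1,0)$ with $(1,cb^s\zeta_b)$, where $b=n^{-1/(2s+2d)}$. By the table, the Kullback–Leibler divergence is at most $C\,\mathbf E\sum_i\phi_i^2\le C$. Le Cam's two-point bound [16, Theorem 2.2] gives a risk of at least $cb^s$. ∎

### B.2. Statistics of bounded degree

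Condition on $\mathcal A$, and encode each $\xi_i$ by the indicators of five of its values. A statistic $F$ of degree at most $D$ is then, uniquely, a polynomial of degree at most $D$ in these indicators, with at most one indicator per index $i$ in each monomial.

Let $\varpi(\theta)\in\mathbb R^{5n}$ be the mean of the indicators. Let $\mathbf F(\theta)$ be the vector of all partial derivatives of the polynomial at $\varpi(\theta)$, including the derivative of order zero. We write $|\cdot|$ for the Euclidean norm.

**Lemma B.1.** *For admissible $\theta$ and $\theta'$:*

1. $\mathbf E_\theta[F^2\mid\mathcal A]\asymp|\mathbf F(\theta)|^2$.
2. $\mathbf P_\theta\big(|F|\ge c|\mathbf F(\theta)|\ \big|\ \mathcal A\big)\ge c$.
3. *The derivative of $\mathbf F$ with respect to $\varpi$ in a direction $z$ has norm at most $\sqrt D\,|z|\,|\mathbf F(\theta)|$.*
4. $|\mathbf F(\theta')|\le Cn^{D/2}|\mathbf F(\theta)|$.

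*Proof.* Expand $F$ around $\varpi(\theta)$. Terms that involve different sets of indices $i$ are orthogonal. The covariance matrix of each block of five indicators has its eigenvalues in $[32^{-2},1]$. This proves 1.

For independent finite-valued variables whose atoms have mass at least $1/32$, every function of degree at most $D$ satisfies $\|F\|_4\le C^D\|F\|_2$. This is hypercontractivity [12, Chapter 10]. The Paley–Zygmund inequality then gives 2.

The component of index $J$ of the directional derivative is $\sum_{j\notin J}z_j\mathbf F_{J\cup\{j\}}$. Cauchy–Schwarz gives 3, since each component of $\mathbf F$ is counted at most $D$ times. Iterating this bound in Taylor's formula, with $|z|\le\sqrt{5n}$, gives 4. ∎

We also need a form of Mahler's classical inequality.

**Lemma B.2.** *Let $P$ be a polynomial on a cube, with values in a Euclidean space. Then $\log\sup|P|$ exceeds the average of $\log|P|$ by at most a constant, which depends only on the degree and the number of variables.*

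*Proof.* The function
$$z\mapsto\log\sup_{|t|\le1}|t-z|-\tfrac12\int_{-1}^1\log|t-z|\,dt$$
is continuous on $\mathbb C$ and tends to $0$ at infinity, so it is bounded. Factorization settles the scalar case in one variable. For several variables, start at a maximum point and average one coordinate at a time. For vector values, project onto the direction of $P$ at a maximum point. ∎

### B.3. The criterion

Suppose that for each $n$ we are given three families of at most $C$ functions:

- a family $\mathcal E$ on $\mathbb R^d$, with $\|e\|_{(\gamma)}\le C$;
- a family $\Psi$ supported in the unit ball of $\mathbb R^{2d}$, with $\|\psi\|_{C^s}\le C$;
- a family $\mathcal N$ on $\mathbb R^{2d}$, with $\int\nu^2\le C/n$.

Call a function of $\mathbf x=(x_1,\dots,x_k)$ *simple* if it is a linear combination, with coefficients bounded by $C$, of the products $e_1(x_1)\cdots e_k(x_k)$ with $e_a\in\mathcal E$.

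**Proposition B.3.** *Assume that for each $0\le k\le D$ there are simple functions $c_\psi$ and $c_\nu$ such that, for all $\mathbf x$, all $a\le k$ and all $y$,*
$$\sum_{\psi\in\Psi}c_\psi(\mathbf x)\psi(0,0)=\varepsilon,\qquad\sum_{\psi\in\Psi}c_\psi(\mathbf x)\psi(x_a,y)=\sum_{\nu\in\mathcal N}c_\nu(\mathbf x)\nu(x_a,y).\tag{10}$$
*Then every quotient of degree $D$ has maximal risk at least $c\varepsilon$ over the admissible pairs.*

Condition (10) provides a smooth perturbation that moves the target by $\varepsilon$, but that agrees at the $k$ given locations with a perturbation at the noise level. We shall deduce that, for too accurate a quotient, every parameter could be replaced by another with a larger denominator.

*Proof.* Let $A/B$ have maximal risk $\Delta$. We may assume that $\Delta\le\varepsilon$. Replace $A$ by $A/c_0-B$, so that the target becomes $\phi(0,0)$. The risk is then at most $C\Delta$, even if we count a loss of $1$ when $B=0$, because the original target is at least $c_0/2$. Put
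$$\mathbf R(\theta)=\mathbf A(\theta)-\phi(0,0)\mathbf B(\theta),\qquad\rho(\theta)=|\mathbf R(\theta)|/|\mathbf B(\theta)|,$$
with $\rho=\infty$ when $\mathbf B=0$.

*Step 1: the risk controls $\rho$.* By Lemma B.1 and Chebyshev's inequality, with conditional probability at least $c$ we have both $|A-\phi(0,0)B|\ge c|\mathbf R(\theta)|$ and $|B|\le C|\mathbf B(\theta)|$. Hence
$$\mathbf E[\rho(\theta)\wedge1]\le C\Delta.$$

Let $\theta_0=(1,0)$. Let $\mathcal G\in\mathcal A$ be the event on which $\rho(\theta_0)\le1$ and $\sum_i\nu(X_i,Y_i)^2\le C_1$ for all $\nu\in\mathcal N$. For a large constant $C_1$, it has probability at least $1/2$.

On $\mathcal G$, part 4 of Lemma B.1 gives, for every admissible $\theta$,
$$cn^{-D/2}\le\frac{|\mathbf B(\theta)|}{|\mathbf B(\theta_0)|}\le Cn^{D/2},\qquad\rho(\theta)\le Cn^D.\tag{11}$$
By Jensen's inequality, and since $\Delta\log n\to0$,
$$\mathbf E[\log\rho(\theta)\mid\mathcal G]\le\log\mathbf E[\rho(\theta)\wedge1\mid\mathcal G]+C\log n\;\mathbf P(\rho(\theta)>1\mid\mathcal G)\le\log\Delta+C.\tag{12}$$

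*Step 2: $\mathbf R$ controls $\mathbf B$.* Fix an admissible $u$, and put
$$u_b=1+b_0+\sum_{e\in\mathcal E}b_e\,e\,u,\qquad\phi_t=\sum_{\psi\in\Psi}t_\psi\psi.$$
Let all coordinates of $b$ and $t$ range over $[-c_1,c_1]$. For a small constant $c_1$, independent of $u$, every pair $(u_b,\phi_t)$ is admissible. We claim that on $\mathcal G$, for every such $t$,
$$\varepsilon\,|\mathbf B(u,\phi_t)|\le C\Sigma,\qquad\text{where}\quad\Sigma=\sup_{b,t'}|\mathbf R(u_b,\phi_{t'})|.\tag{13}$$

The probabilities in the table are affine in $(u_i,u_i\phi_i)$. Hence, for $\mathbf F=\mathbf A$ or $\mathbf B$,
$$\mathbf F(u,\phi)=\sum_Iu^I\,\mathbf F_I(\phi),\qquad u^I=\prod_{i\in I}u(X_i).$$
Here $I$ ranges over ordered tuples of at most $D$ distinct indices. The vector $\mathbf F_I$ is symmetric in $I$, does not depend on $u$, and is a polynomial in $(\phi_i)_{i\in I}$ only. Put $\mathbf R_I=\mathbf A_I-\phi(0,0)\mathbf B_I$. For a function $f(x,y)$, define
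$$\mathbf R_I'[f]=\sum_{i\in I}f(X_i,Y_i)\big(\partial_{\phi_i}\mathbf A_I-\phi(0,0)\,\partial_{\phi_i}\mathbf B_I\big).$$

At $\phi=\phi_t$, the product rule gives $\partial_{t_\psi}\mathbf R_I=\mathbf R_I'[\psi]-\psi(0,0)\mathbf B_I$. Multiply by $c_\psi(X_I)$, sum over $\psi$ and use (10). This yields
$$\varepsilon\,\mathbf B_I=\sum_\nu c_\nu(X_I)\,\mathbf R_I'[\nu]-\sum_\psi c_\psi(X_I)\,\partial_{t_\psi}\mathbf R_I.\tag{14}$$

Let $\mathbf S_I$ stand for either $\mathbf R_I'[\nu]$ or $\partial_{t_\psi}\mathbf R_I$. In both cases,
$$\sup_b\Big|\sum_Iu_b^I\,\mathbf S_I\Big|\le C\Sigma.\tag{15}$$
In the first case, apply part 3 of Lemma B.1 to the statistic $A-\phi_t(0,0)B$, with $t$ frozen. The relevant direction satisfies $|z|^2\le C\sum_i\nu(X_i,Y_i)^2\le C$. In the second case, the sum is a derivative of the polynomial $(b,t)\mapsto\mathbf R(u_b,\phi_t)$. Its degree and its number of variables are bounded, so equivalence of norms applies. The constant does not depend on the dimension of the range, as one sees by taking scalar products with unit vectors.

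Regard the sum in (15) as a polynomial in the variables $1+b_0$ and $(b_e)$. For the same reason, its coefficients have norm at most $C\Sigma$. By symmetry, the coefficient of $b_{e_1}\cdots b_{e_k}$ is a positive integer multiple of
$$\sum_{I=(i_1,\dots,i_k)}e_1(X_{i_1})\cdots e_k(X_{i_k})\,u^I\,\mathbf S_I.$$
Consequently $\big|\sum_{|I|=k}f(X_I)\,u^I\mathbf S_I\big|\le C\Sigma$ for every simple $f$. Multiplying (14) by $u^I$ and summing over $I$ proves (13).

*Step 3: conclusion.* Define
$$\Xi(u,t)=\mathbf E\Big[\log\frac{|\mathbf B(u,\phi_t)|}{|\mathbf B(\theta_0)|}\ \Big|\ \mathcal G\Big].$$
By (11), its supremum $\Xi^*$ over admissible $u$ and over $t$ in the cube is finite.

Take logarithms in (13) and apply Lemma B.2 to $\Sigma$. Write $|\mathbf R|=\rho\,|\mathbf B|$, subtract $\log|\mathbf B(\theta_0)|$, and take expectations given $\mathcal G$. Fubini's theorem applies, since the integrands are bounded above by (11). With (12), we obtain
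$$\log\varepsilon+\Xi(u,t)\le C+\log\Delta+\Xi^*.$$
Taking the supremum over $(u,t)$ gives $\Delta\ge c\varepsilon$. ∎

## Appendix C. Proof of Theorem 2.4

For $s\le s_\gamma(D)$, the bound was proved in Section B.1 for all estimators. For $s>s_\gamma(D)$, we verify (10).

### C.1. Lipschitz pre-jump densities

Take $h$ and $w$ from (1), so that $\varepsilon=h^{2D}$ and $n\varepsilon^2(hw)^d=1$. We use the window
$$\chi(x)=\prod_{m=1}^d(1+m|x|^2)^{-1}\in L^2(\mathbb R^d).$$
To interpolate it with simple coefficients, we use the standard device of writing a rational function through a matrix inverse. Let $J(x)$ be the block diagonal matrix with blocks
$$\sqrt m\begin{pmatrix}0&-x^\top\\x&0\end{pmatrix},\qquad1\le m\le d.$$
The top left entry of the $m$th block of $(\mathrm{Id}+J(x))^{-1}$ is $(1+m|x|^2)^{-1}$. By partial fractions, there is a linear form $\ell$ such that $\ell\big((\mathrm{Id}+J(x))^{-1}\big)=\chi(x)$. In particular, $\ell(\mathrm{Id})=1$.

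Put $\Lambda(x)=\mathrm{Id}+J(x/h)$ and $\Gamma(x)=\Lambda(x)^{-1}$. Since $J$ is skew-symmetric, $\Gamma(x)$ has operator norm at most $1$. The resolvent identity then shows that $h\Gamma$ is $C$-Lipschitz.

Let $\mathcal E$ consist of the constant $1$ and the entries of $h\Gamma$. Let $\Psi$ consist of the functions
$$h^D(x/h)^\alpha\zeta\quad(|\alpha|\le D),\qquad\qquad h^D(x/h)^\alpha\zeta_w\quad(|\alpha|\le D-1).$$
They have bounded $C^s$ norms by (9). For the second group, we use $h^{D-|\alpha|}\le h\,w^{D-1-|\alpha|}=w^{s-|\alpha|}$. Let $\mathcal N$ consist of the single function $\nu=\varepsilon\,\chi(x/h)\,\zeta_w$. It satisfies $\int\nu^2\le C\varepsilon^2(hw)^d=C/n$.

Given $x_1,\dots,x_k$, define
$$\Pi(x)=\prod_{a=1}^k\big(\mathrm{Id}-\Lambda(x)\Gamma(x_a)\big),\qquad U(x)=\ell\big(\Pi(x)\big),\qquad W(x)=\ell\big(\Gamma(x)(\mathrm{Id}-\Pi(x))\big).$$
The function $U$ is a polynomial in $x/h$ of degree at most $k$. Every term in the expansion of $\mathrm{Id}-\Pi(x)$ begins with $\Lambda(x)$. Hence $W$ is a polynomial of degree at most $k-1$, and $W=0$ if $k=0$.

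The coefficients of $U$ and $W$ are fixed linear combinations of products containing at most one entry of each $\Gamma(x_a)$. They become simple after multiplication by $h^D$. Since $\varepsilon=h^{2D}$, it follows that
$$\varepsilon\,(U\zeta+W\zeta_w)=\sum_\psi c_\psi(\mathbf x)\,\psi$$
with simple $c_\psi$.

At the origin, $U(0)+W(0)=\ell(\mathrm{Id})=1$. At $x=x_a$ we have $\Pi=0$, so $U(x_a)=0$ and $W(x_a)=\chi(x_a/h)$. Thus (10) holds with $c_\nu=1$.

### C.2. Bounded pre-jump densities

Take the scales in (2). Partition $\mathbb R^d$ into the shells $S_0=\{|x|\le h_1\}$ and $S_m=\{h_m<|x|\le h_{m+1}\}$ for $1\le m\le D$, where $h_{D+1}=\infty$.

Let $\mathcal E$ consist of the indicators $\mathbf 1_{S_m}$ and, for $m\ge1$, the coordinates of $\mathbf 1_{S_m}(x)\,h_mx/|x|^2$. All are bounded by $1$. Let $\Psi$ consist of
$$\psi_{j,\alpha}=\frac{\varepsilon\,x^\alpha\,\zeta_{w_j}}{h_{j+1}\cdots h_{j+|\alpha|}},\qquad0\le j\le D,\quad|\alpha|\le D-j.$$
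By (2), the scalar factor equals $w_j^{s-D+j}h_{j+|\alpha|+1}\cdots h_D$, which is at most $w_j^{s-|\alpha|}$. The $C^s$ norms are therefore bounded, by (9).

Let $\mathcal N$ consist of $\nu_{j,\alpha}=\mathbf 1_{|x|\le h_j}\psi_{j,\alpha}$ for $j\ge1$. Each is bounded by $C\varepsilon$ and supported on a set of volume at most $C(h_jw_j)^d=CV^d$. Hence $\int\nu_{j,\alpha}^2\le C/n$.

Given $x_1,\dots,x_k$, order them as $x_{(1)},\dots,x_{(k)}$ by increasing shell index, breaking ties by label. Let $j$ be the largest $a\le k$ such that $|x_{(a)}|\le h_a$, and let $j=0$ if there is none. The ordering and $j$ depend only on the shells containing the points. Moreover,
$$|x_{(a)}|\le h_j\quad(a\le j),\qquad\qquad|x_{(a)}|>h_a\quad(a>j).$$
Consider
$$\varphi(x,y)=\varepsilon\,\zeta_{w_j}(x,y)\prod_{j<a\le k}\Big(1-\frac{\langle x,x_{(a)}\rangle}{|x_{(a)}|^2}\Big)=\sum_\alpha c_{j,\alpha}(\mathbf x)\,\psi_{j,\alpha}(x,y),$$
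and set $c_{j',\alpha}(\mathbf x)=0$ for $j'\ne j$.

The coefficient $c_{j,\alpha}$ is $h_{j+1}\cdots h_{j+|\alpha|}$ times a signed sum of products. Each product contains one coordinate of $x_{(a)}/|x_{(a)}|^2$ for each of $|\alpha|$ distinct indices $a>j$. The shell of such a point $x_{(a)}$ has inner radius at least $h_a$, so the product of these inner radii is at least $h_{j+1}\cdots h_{j+|\alpha|}$. Thus $c_{j,\alpha}$, restricted to any product of shells, is simple. There are boundedly many such products, so $c_{j,\alpha}$ is simple.

Finally, $\varphi(0,0)=\varepsilon$. The function $\varphi$ vanishes at $x=x_{(a)}$ for $a>j$, and the other points lie in $\{|x|\le h_j\}$. Hence (10) holds when each $\nu_{j',\alpha}$ receives the coefficient $c_{j',\alpha}$.

In both cases, Proposition B.3 gives $\mathcal M_n^\gamma(D)\ge c\varepsilon$. This proves Theorem 2.4. Corollary 2.6 follows by comparing Theorems 2.4 and 2.5 with Proposition 2.3, since $s_0(1)=1$ and $s_1(1)=3$. ∎
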